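\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qps}{\mathbb{Q}_{p,s}}
\newcommand{\round}[1]{\left\lceil #1\right\rfloor}
\newcommand{\relu}{\mathrm{ReLU}}

\title{The Optimal Cost of Quantizing Neural Networks\\ under Fixed-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantized networks under fixed-point arithmetic are known to represent all fixed-point functions, but this does not tell us how large they must be to replace a given real network. We determine this size up to absolute constant factors for wide fully connected networks. Consider a real network with $W$ weights and average fan-in $n$, and let $\Lambda$ bound its parameters, its values, and its amplification of errors. We prove that every universal choice of activation function and fixed-point format reproduces this network within $\varepsilon$ using $O(W\log(W\Lambda/\varepsilon)/\log n)$ parameters, provided that $\log(W\Lambda/\varepsilon)$ is at most a small power of $n$. In particular, if $W$, $\Lambda$, and $1/\varepsilon$ are polynomial in $n$, then $O(W)$ parameters suffice, even with weights in $\{-1,1\}$ and one-bit activations. We prove a matching lower bound. For ReLU networks of depth $L$ with polynomially bounded parameters and no stability assumption, the worst-case size is $\Theta(WL)$. We also show that the exact conversion of a $P$-bit network to a fixed low-precision format takes $\Theta(WP/\log n)$ parameters. The upper bounds rest on a method for multiplying a fixed matrix by a vector whose cost does not grow with the word length of the vector.
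\end{abstract}

\section{Introduction}\label{sec:intro}

Quantization replaces the real parameters and operations of a neural network by low-precision ones \cite{hubara,jacob}, sometimes with a single bit per weight \cite{bitnet}. Park, Park, and Hwang \cite{pph} studied the expressive power of the resulting networks in a model that rounds the output of every affine map and every activation function. They showed that, for the usual activation functions, such networks represent every function on fixed-point vectors, even if all weights are $\pm1$. Analogous theorems hold in floating-point arithmetic \cite{float1,float2}.

These theorems encode a table of the target function, so their networks are exponentially large in the input dimension. The purpose of quantization, however, is to replace a network that is already small. As \cite{pph} also showed, simply rounding the weights of that network can change its output completely. This leaves the following question.
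\begin{center}
\emph{How many parameters does a quantized network need to do the work of a real network?}
\end{center}

Quantitative answers are available when only the weights are quantized. Ding et al.\ \cite{ding} and G\"unt\"urk and Li \cite{gunturk} give approximation rates for few-valued weights, Gonon et al.\ \cite{gonon} bound the precision needed for nearest rounding, and Ou et al.\ \cite{ou} exchange weight precision for depth in a memory-optimal way. In these works, neurons transmit exact real numbers. Soltanalian \cite{solt} accounts for rounding in residual networks built from a low-bit library, where precision is retained in the state or in a carry register. When the neurons are also restricted to a constant number of bits, simulations by threshold circuits give a polynomial overhead at constant depth \cite{mss,maass,vardi}. To our knowledge, the optimal overhead was not known for any fixed-point format.

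In this work, we determine it for wide fully connected networks. Let $W$ be the number of weights of the given network, $L$ its depth, and $n$ its average fan-in. Let $\Lambda$ bound its parameters, its values, and the factor by which it can amplify an error in a hidden layer. Our results are as follows.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:upper}) is that, whenever quantized networks with a given activation function and format are universal, they reproduce the real network within $\varepsilon$ using
\begin{equation}\label{eq:intro}
O\!\left(W\,\frac{\log(W\Lambda/\varepsilon)}{\log n}\right)
\end{equation}
parameters. Here $n$ is large and $\log(W\Lambda/\varepsilon)\le n^\gamma$ for an absolute constant $\gamma>0$. The constant in \eqref{eq:intro} depends on neither the format nor the activation functions. If $W$ is polynomial in $n$, the depth grows by a factor $O(\log\log n)$.
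\item Consequently, if $W$, $\Lambda$, and $1/\varepsilon$ are polynomial in $n$, then $W$ real weights acting on real activations can be replaced by $O(W)$ weights in $\{-1,1\}$ acting on one-bit activations.
\item We prove a matching lower bound (Theorem~\ref{thm:lower}). For ReLU networks with polynomially bounded parameters and depth up to a small power of the width, the worst-case size is $\Theta(WL)$ (Corollary~\ref{cor:tight}). Thus quantization costs a constant factor for stable networks and a factor of the depth in the worst case.
\item We show that a $P$-bit fixed-point network is computed \emph{exactly} by a network with $O(WP/\log n)$ binary weights in any fixed format, with any activation function whose rounded version is not constant. This is also optimal (Theorem~\ref{thm:formats}).
\item We show that, at the optimal size $O(WP)$, the wiring of the quantized network can be chosen independently of the given weights (Corollary~\ref{cor:fixed}). We also obtain the optimal size of the universal representator of \cite{pph} (Corollary~\ref{cor:univ}).
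\end{itemize}

The difficulty lies in the activations. A $P$-bit activation occupies about $P$ low-precision neurons, so sending it along each of the $W$ connections would already exceed \eqref{eq:intro}. We instead use an identity that nearly halves the word length of the activations while increasing the number of binary weights only slightly. These increases have a bounded product, so we can repeat the step until the word length is constant.

\subsection{Organization}
Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} states our lower and upper bounds. Section~\ref{sec:disc} discusses wiring, universal representation, related results on circuits, and limitations. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{Problem setup and notations}\label{sec:setup}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$. Logarithms have base two, and $\|\cdot\|$ is the maximum norm. The letters $c,C$ and the symbols $O,\Theta$ refer to positive \emph{absolute} constants. The letter $\kappa$ denotes constants that may depend on the target format $(p,s)$ and on the activation functions $\sigma$ and $\tau$ introduced below. The phrase ``$n$ is large'' means that $n$ exceeds such a constant, and $o(1)$ refers to $n\to\infty$ with these data fixed.

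\subsection{Fixed-point arithmetic}
We use the arithmetic of \cite{pph}. For positive integers $p,s$ with $s\le 2^p-1$, let
\[
\Qps=\{k/s: k\in\Z,\ |k|\le 2^p-1\}.
\]
We call $k$ the numerator of $k/s$. For $x\in\R$, let $\round{x}$ be the nearest element of $\Qps$, with ties broken away from zero. In particular, rounding saturates at the ends of the range. For a function $F$, we write $\round{F}$ for $F$ followed by coordinatewise rounding.

\subsection{Neural networks}
A \emph{$\sigma$ quantized network under $\Qps$} of depth $L$ is a map
\[
f=\round{\rho_L}\circ\round{\sigma}\circ\round{\rho_{L-1}}\circ\cdots\circ\round{\sigma}\circ\round{\rho_1}
\]
on $\Qps^d$. Each coordinate of the affine map $\rho_l$ reads a subset of the previous layer, possibly empty, and has weights in $\Qps$ and a bias in $s^{-1}\Z$. The \emph{size} of $f$ is its number of parameters, counted as in \cite{pph}: one for each connection and one for each bias. The network has \emph{binary weights} if every connection has weight $\pm1$.

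We call $(\sigma,\Qps)$ \emph{universal} if, for every $d$, every function $\Qps^d\to\Qps$ is a $\sigma$ quantized network. Universality with binary weights is defined in the same way. By \cite{pph}, the latter holds for ReLU and ELU in every format, and for Sigmoid, SoftPlus, SiLU, Mish, and GELU when $p\ge4$. The smallest example is ReLU under $\Q_{1,1}=\{-1,0,1\}$, whose hidden neurons output single bits.

The networks to be replaced are \emph{fully connected}, with activation function $\tau$ and arbitrary widths $N_0=d,N_1,\dots,N_L=1$. Their number of weights, number of neurons, and \emph{average fan-in} are
\[
W=\sum_{l=1}^L N_{l-1}N_l,\qquad M=\sum_{l=0}^LN_l,\qquad n=W/M.
\]
We say that the network has \emph{width $N$} if $N_0=\dots=N_{L-1}=N$. For $L\ge2$ we then have $W=\Theta(N^2L)$ and $N/2\le n\le N$. A \emph{real} network $g$ has real parameters and exact operations:
\[
z_1=\rho_1(x),\qquad z_{l+1}=\rho_{l+1}(\tau(z_l)),\qquad g(x)=z_L.
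\]

\begin{definition}
Let $\Lambda\ge1$. A real network is \emph{$\Lambda$-stable} if the following hold.
\begin{enumerate}
\item All parameters, and all coordinates of $x,z_1,\dots,z_L$ for $x\in\Qps^d$, lie in $[-\Lambda,\Lambda]$.
\item For $1\le l<k\le L$, the map $G_{l,k}=\rho_k\circ\tau\circ\cdots\circ\rho_{l+1}\circ\tau$ is $\Lambda$-Lipschitz.
\end{enumerate}
\end{definition}

Every network with Lipschitz $\tau$ is $\Lambda$-stable for some $\Lambda$. Indeed, suppose that the parameters and inputs are bounded by $B\ge1$, and that $\kappa\ge1$ bounds $|\tau(0)|$ and the Lipschitz constant of $\tau$. Induction on the layers shows that we may take
\begin{equation}\label{eq:worst}
\Lambda=(3\kappa WB)^{L+1}.
\end{equation}
If $\tau$ is $1$-Lipschitz and the weight matrices have spectral norm at most $1+O(\log W/L)$, then $\Lambda$ can be taken polynomial in $W$ and $B$ at every depth.

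We measure accuracy as in \cite{pph}. A quantized network $f$ \emph{reproduces $g$ within $\varepsilon$} if
\begin{equation}\label{eq:repro}
|f(x)-g(x)|\le|\round{g(x)}-g(x)|+\varepsilon\qquad\text{for all }x\in\Qps^d.
\end{equation}
The first term on the right is unavoidable because $f(x)\in\Qps$.

\section{Reproducing networks via quantized networks}\label{sec:main}
We give a necessary number of parameters in Section~\ref{sec:nec} and show that this number suffices in Section~\ref{sec:suff}. In Section~\ref{sec:formats} we treat networks that are already in a fixed-point format. The proofs are in Section~\ref{sec:proofs}.

\subsection{Necessary number of parameters}\label{sec:nec}
A deep real network can read one digit of a weight in each layer, at the price of amplifying errors. A quantized network that reproduces it must store all these digits.

\begin{theorem}\label{thm:lower}
Let $N$ exceed an absolute constant, and let $4\le L\le N$, $\Lambda\ge N^{12}$, and $p\le\log N$. For every $\sigma:\R\to\R$, there is a $\Lambda$-stable real ReLU network $g$ of width $N$ and depth $L$, with parameters in $[-N,N]$, such that every $\sigma$ quantized network under $\Qps$ reproducing $g$ within some $\varepsilon<1/2$ has size at least
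\[
c\,W\min\left\{L,\frac{\log\Lambda}{\log N}\right\}.
\]
\end{theorem}

The theorem places no restriction on the depth or the wiring of the quantized network. Its proof combines counting with the bit extraction technique of \cite{bhlm}; see \cite{ou} for bit extraction with small weights.

\subsection{Sufficient number of parameters}\label{sec:suff}

\subsubsection{Activation functions of interest}
The activation function of the real network must be reasonably easy to evaluate.

\begin{definition}
A Lipschitz function $\tau:\R\to\R$ is \emph{tame} if there is $\kappa$ with the following property. For every integer $E\ge1$, the interval $[-2^E,2^E]$ can be divided into at most $\kappa E^2$ intervals, on each of which $\tau$ is within $2^{-E}$ of a polynomial of degree at most $\kappa E^2$ with coefficients bounded by $2^{\kappa E^2}$.
\end{definition}

\begin{lemma}\label{lem:tame}
ReLU, leaky ReLU, ELU, Sigmoid, $\tanh$, SoftPlus, SiLU, Mish, and GELU are tame.
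\end{lemma}

For most of the construction, we only need $\round{\sigma}$ to be non-constant on $\Qps$. We then use two of its values to represent bits. Put $K=2^p-1$, and define
\[
h(k)=\round{\sigma}(\round{k/s})\quad(k\in\Z),\qquad h_+=h(K).
\]
Let $k_*$ be the largest integer with $h(k_*)\ne h_+$, so that $-K\le k_*<K$, and put $\Delta=h(k_*)-h_+$. The \emph{code} of a bit $\beta$ is $h_++\beta\Delta$. We represent an integer by the codes of its sign and its binary digits, and a fixed-point number by its numerator. A network computes a function \emph{in binary} if it maps the representation of each argument to that of the value.

\subsubsection{Implementing matrix--vector products via quantized networks}
The following theorem is our main tool.

\begin{theorem}\label{thm:matvec}
There is an absolute constant $\gamma_0>0$ such that the following holds. Let $\round{\sigma}$ be non-constant on $\Qps$, let $n$ be a large integer, and let $P$ be an integer with $1\le P\le n^{\gamma_0}$. For every $A\in\Z^{n\times n}$ with $|A_{ij}|<2^P$, the map
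\[
x\mapsto Ax,\qquad x\in\Z^n,\quad \|x\|<2^{\max\{P,\lfloor\log^2n\rfloor\}},
\]
is computed in binary by a $\sigma$ quantized network with binary weights, size $O(n^2P/\log n)$, and depth $O(\log\log n)$.
\end{theorem}

The matrix contains about $n^2P$ bits, and one connection of the network can record $O(\log n)$ bits. The entire product is therefore computed with as few connections as are needed to store the matrix, up to a constant factor. For $P=1$, the same bound covers vectors of single bits and vectors of $(\log^2n)$-bit integers.

\subsubsection{Our sufficient number of parameters}

\begin{theorem}\label{thm:upper}
There is an absolute constant $\gamma>0$ such that the following holds. Let $(\sigma,\Qps)$ be universal and let $\tau$ be tame. Let $g$ be a $\Lambda$-stable fully connected real $\tau$ network with $W$ weights, depth $L$, and large average fan-in $n$. Let $0<\varepsilon<1/2$, and suppose that
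\[
P:=\log(W\Lambda/\varepsilon)\le n^\gamma.
\]
Then $g$ is reproduced within $\varepsilon$ by a $\sigma$ quantized network $f$ under $\Qps$ of
\begin{equation}\label{eq:sizedepth}
\text{size }\ O\!\left(\frac{WP}{\log n}\right)\qquad\text{and depth }\ O\!\left(L\log\log n+L\,\frac{\log W}{\log n}\right).
\end{equation}
If $(\sigma,\Qps)$ is universal with binary weights, then $f$ can be chosen with binary weights.
\end{theorem}

Thus the qualitative property studied in \cite{pph} implies efficiency. The format and the activation functions affect only how large $n$ has to be.

\subsubsection{Our necessary and sufficient number of parameters}

\begin{corollary}\label{cor:tight}
Let $(\sigma,\Qps)$ be universal, let $N$ be large, and let $4\le L\le N^{\gamma/2}$. Consider real ReLU networks of width $N$ and depth $L$. The least size of a $\sigma$ quantized network reproducing such a network within $\varepsilon$ is, in the worst case,
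\begin{enumerate}
\item $\Theta(W\log\Lambda/\log N)$ among $\Lambda$-stable networks, if $N^{12}\le\Lambda\le N^{3L}$ and $1/\Lambda\le\varepsilon<1/2$;
\item $\Theta(WL)$ among networks with parameters in $[-N,N]$, if $N^{-L}\le\varepsilon<1/2$.
\end{enumerate}
\end{corollary}

Both upper bounds follow from Theorem~\ref{thm:upper}: we have $P=O(\log\Lambda)$ in the first case, and $P=O(L\log N)$ in the second by \eqref{eq:worst}. Both lower bounds follow from Theorem~\ref{thm:lower}, with $\Lambda=N^{3L}$ in the second case.

\subsection{Exact conversion to binary weights}\label{sec:formats}
If the given network already uses fixed-point arithmetic, we need no stability assumption and make no error.

\begin{theorem}\label{thm:formats}
Let $\round{\sigma}$ be non-constant on $\Qps$, and let $\Q_{P,S}$ be any fixed-point format.
\begin{enumerate}
\item Let $g$ be a fully connected $\tau$ quantized network under $\Q_{P,S}$ with $W$ weights, depth $L$, and large average fan-in $n$, where $P+\log W\le n^\gamma$. Suppose that $\tau=\relu$, or that $\tau$ is arbitrary and $P\le\frac12\log n$. Then $g$ is computed in binary by a $\sigma$ quantized network under $\Qps$ with binary weights whose size and depth satisfy \eqref{eq:sizedepth}.
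\item Let $N$ be large, $2\le L\le N$, and $P\le N$. Some ReLU quantized network under $\Q_{P,S}$ of width $N$ and depth $L$ cannot be computed in binary by any $\sigma$ quantized network under $\Qps$ of size less than $cWP/\log N$.
\end{enumerate}
\end{theorem}

The cost of lowering the precision of both weights and activations is therefore linear in $P$, whereas bit-serial multiplication has cost quadratic in $P$.

\section{Discussions}\label{sec:disc}

\subsection{On the information stored in the wiring}
Our networks are sparse, and their wiring records the original weights. When $W$ is polynomial in $n$, a full list of their parameters and connections takes $O(WP)$ bits, the same order as the original weights rounded to $P$ bits. One may instead want a fixed device that is programmed for each given network. This is possible with the same order of memory.

\begin{corollary}\label{cor:fixed}
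In Theorem~\ref{thm:upper} and Theorem~\ref{thm:formats}(1), suppose that size $O(WP)$ is allowed. Then the connections and weights of the quantized network can be chosen independently of the values of the parameters of $g$. These values affect only biases, each of which ranges over two fixed numbers. In the setting of Theorem~\ref{thm:formats}(2), at least $cWP$ such biases are necessary.
\end{corollary}

\subsection{Number of parameters for universal representation}
The universal representator of \cite{pph} has four layers and $O(2^{2p+(p+1)d}s^2d)$ parameters. Theorem~\ref{thm:matvec} gives the optimal count when depth is unrestricted. It is the fixed-point form of the theorem of Shannon \cite{shannon} and Lupanov \cite{lupanov58}.

\begin{corollary}\label{cor:univ}
Let $(\sigma,\Qps)$ be universal, let $q=|\Qps|$, and let $d$ be large. The least size that suffices to represent every function $\Qps^d\to\Qps$ is $\Theta(q^d/d)$.
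\end{corollary}

\subsection{Comparison with results on circuits}
A fixed $0$--$1$ matrix can be applied to a vector with $O(n^2/\log n)$ additions. This goes back to Lupanov \cite{lupanov56}, and Pippenger \cite{pippenger} treated integer matrices. We use the version known as the mailman algorithm \cite{mailman}. These results count additions of whole words, so for $P$-bit entries and inputs they give $O(n^2P^2/\log n)$ bit operations. For $P\ge\log n$, Chinese remaindering shortens the words and leaves an excess factor of about $\log P$. Standard tools therefore come within a slowly growing factor of Theorem~\ref{thm:matvec}, but do not give a constant overhead.

The new step, Lemma~\ref{lem:core}, removes the dependence on the word length. It exploits the fact, due to Brockett and Dobkin \cite{brockett}, that multiplying a large matrix by two vectors takes hardly more multiplications than multiplying it by one. We need a version with $0$--$1$ multipliers and short sums of inputs, which we prove in Lemma~\ref{lem:identity}. Its products have the form used by Solomonik and Demmel \cite{solomonik} for symmetric tensors. Uhlig's theorem \cite{uhlig} is a similar mass production result for general Boolean functions.

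Theorem~\ref{thm:matvec} also applies to ordinary Boolean circuits. A ReLU neuron under $\Q_{1,1}$ with $m$ inputs in $\{0,1\}$ can be computed by $O(m+1)$ gates of fan-in two. Hence $O(n^2P/\log n)$ such gates compute $x\mapsto Ax$, which matches the counting bound. For words of $O(\log n)$ bits, this is a constant number of gates per matrix entry.

\subsection{Limitations}
Our results are asymptotic, and the constants are too large for the construction to be a practical quantization method. The given network is counted as fully connected; we do not know whether $W$ can be replaced by its number of nonzero weights. We also do not know whether the factor $\log\log n$ in the depth is necessary. Finally, we assume $P\le n^\gamma$. The polynomial simulations in \cite{maass,vardi} allow weights of arbitrary magnitude at constant depth, a regime that we do not cover.

\section{Proofs}\label{sec:proofs}

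\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}
We first count quantized networks.

\begin{lemma}\label{lem:count}
For fixed $\sigma$, the $\sigma$ quantized networks under $\Qps$ with $d$ inputs and size at most $I$ compute at most $2^{CI(p+\log(I+d))}$ functions.
\end{lemma}
\begin{proof}
The weighted sum entering a neuron has absolute value at most $I2^{2p}$. A bias of absolute value at least $(I+1)2^{2p}$ therefore always causes saturation, and we may clip all biases at this value. There are at most $I$ neurons besides the inputs. Each neuron is described by its layer and its bias, and each connection by its endpoints and its weight. Each such description takes $O(p+\log(I+d))$ bits.
\end{proof}

Let $m=2^\mu$ satisfy $N/16<m\le N/8$, and put
\[
D=\min\left\{\left\lfloor\frac{L-2}2\right\rfloor,\left\lfloor\frac12\Big(\frac{\log\Lambda}{\log N}-10\Big)\right\rfloor\right\},\qquad L_1=L-D-2.
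\]
Then $L_1\ge L/4$ and $D\ge\max\{1,c\min\{L,\log\Lambda/\log N\}\}$. We construct networks realizing all $0$--$1$ labelings of the tuples
\[
(i,j,l,r,\nu)\in[m]\times[m]\times[L_1]\times[D]\times[\mu].
\]
A tuple is presented as $\xi=(v,u,\alpha,\beta,w)$. Here $v,u,w$ are the standard basis vectors with indices $i,j,\nu$, and $\alpha,\beta$ are the binary strings of $l,r$. The vector $\xi$ has at most $N/4+O(\log N)$ coordinates, all in $\{0,1\}\subset\Qps$. Each hidden layer keeps a copy of $\xi$, and unused inputs and neurons have zero weights. For fixed $l'$, the Hamming distance $H(\alpha,l')$ from $\alpha$ to the string of $l'$ is affine in $\alpha$, with coefficients $\pm1$.

\medskip\noindent\textbf{Step 1: selecting a weight.}
Let $A^1,\dots,A^{L_1}$ be $m\times m$ matrices with entries in $[0,Q]$. In this proof $Q=1$; general $Q$ is used in Section~\ref{sec:pfformats}. Layer $l'\le L_1$ contains the selectors
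\begin{equation}\label{eq:selector}
\relu\big((A^{l'}u)_{i'}-Q(1-v_{i'})-QH(\alpha,l')\big),\qquad i'\in[m].
\end{equation}
Such a selector equals $A^l_{ij}$ if $(l',i')=(l,i)$, and is zero otherwise. Each of these layers also contains an accumulator, which adds the selectors and the accumulator of the previous layer and is zero in the first layer. Thus $y_1:=A^l_{ij}$ is a sum of neurons of layer $L_1$.

\medskip\noindent\textbf{Step 2: reading its digits.}
Choose every matrix entry in the form $\sum_{r'=1}^D2a_{r'}(2m)^{-r'}$, with digits $a_{r'}\in\{0,\dots,m-1\}$. For the selected entry, define $y_{r'+1}=2my_{r'}-2a_{r'}$. All the $y_{r'}$ lie in $[0,1)$. Layer $L_1+r'$ contains the neurons $\relu(2my_{r'}-k)$ for $0\le k<2m$. For $1\le k<m$,
\[
\mathbf 1[a_{r'}\ge k]=\relu(2my_{r'}-2k+1)-\relu(2my_{r'}-2k).
\]
Hence $y_{r'+1}$ and every binary digit of $a_{r'}$ are linear functions of this layer, with coefficients bounded by $2$. Layer $L_1+r'+1$ contains the selectors
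\[
\relu\big(\mathrm{bit}_{\nu'}(a_{r'})-(1-w_{\nu'})-H(\beta,r')\big),\qquad\nu'\in[\mu].
\]
A second accumulator collects these, and layer $L=L_1+D+2$ outputs their sum, which is $\mathrm{bit}_\nu(a_r)$. Every labeling is obtained by a suitable choice of digits. Each layer has at most $N$ neurons, and all parameters lie in $[-N,N]$.

\medskip\noindent\textbf{Step 3: stability.}
Perturb a pre-activation vector in one of the first $L_1$ layers by at most $\eta$. Up to layer $L_1$, the copies of $\xi$ change by at most $\eta$, the selectors by at most $N\eta$, and the accumulator by at most $\eta+LmN\eta\le N^3\eta$. Each of the remaining $D+2$ layers is $N^2$-Lipschitz. Hence every $G_{l,k}$ is $N^{2D+7}$-Lipschitz.

On the inputs $\xi$ above, all pre-activations are bounded by $N$. Every point of $\Qps^N$ is within $2^p\le N$ of such an input, and $\rho_1$ is $N$-Lipschitz. All pre-activations on $\Qps^N$ are thus bounded by $N+N^{2D+9}\le N^{2D+10}\le\Lambda$. The networks are therefore $\Lambda$-stable.

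\medskip\noindent\textbf{Step 4: counting.}
Since $0,1\in\Qps$ and $\varepsilon<1/2$, one function cannot satisfy \eqref{eq:repro} for two different labelings. Suppose that size $I$ suffices for all labelings. If $I\le N^4$, Lemma~\ref{lem:count} gives $m^2L_1D\mu\le CI\log N$, so $I\ge cN^2LD$. This also holds if $I>N^4$. As $W\le N^2L$, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:tame}}
All the listed functions are Lipschitz, and the first two are piecewise linear. On each of the half-lines $x\ge CE$ and $x\le-CE$, each of the others is within $2^{-E}$ of one of the functions $0,1,-1,x$. Cover $[-CE,CE]$ by $O(E)$ intervals of length $1/2$ with endpoints in $\frac12\Z$.

The restriction of $\tau$ to each interval extends holomorphically to the disc of radius $1/2$ around its midpoint, with absolute value $O(E)$. For ELU, this follows from its two branches $x$ and $e^x-1$. For GELU, it holds because $\mathrm{erf}$ is bounded on horizontal strips. For the remaining functions, observe that $e^{\pm z}$, $e^{2z}$, and $\omega=(1+e^z)^2$ have positive real part when $|\mathrm{Im}\,z|\le1/2$. The claim follows from the formulas
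\[
\frac1{1+e^{-z}},\qquad\frac{e^{2z}-1}{e^{2z}+1},\qquad\ln(1+e^z),\qquad\frac z{1+e^{-z}},\qquad z\,\frac{\omega-1}{\omega+1}.
\]
By Cauchy's estimates, the Taylor polynomial of degree $j$ has error $O(E2^{-j})$ on the interval. Degree $O(E)$ thus suffices. In the monomial basis, the coefficients are bounded by $2^{O(E\log(E+1))}$. \qed

\subsection{Proof of Theorem~\ref{thm:matvec}}\label{sec:pfmatvec}
A \emph{module} is a composition of layers $\round{\sigma}\circ\round{\rho}$ with binary weights that maps vectors of codes to vectors of codes. Appending an identity affine layer turns a module into a quantized network and at most triples its size. We build modules for gates, for counting, and then for increasingly general matrix--vector products.

\subsubsection{Gates and counting}
A \emph{literal} is an input bit or its negation.

\begin{lemma}\label{lem:gates}
One neuron computes a constant bit, or the conjunction of any literals on distinct bits. Every symmetric Boolean function of $m\ge1$ literals has a module of depth three and size $O(2^pm^2)$.
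\end{lemma}
\begin{proof}
By the choice of $k_*$, we have the following test.
\begin{quote}
$(*)$ If $z\in s^{-1}\Z$ and $z\ge0$, a neuron with pre-activation $k_*/s+z$ outputs the code of $\mathbf 1[z=0]$.
\end{quote}
Taking $z=0$ or $z=1/s$ gives the constants. For a literal $\beta_i$, the number $|\Delta|(1-\beta_i)$ is $\pm1$ times an input code plus a constant in $s^{-1}\Z$. Taking $z=|\Delta|\sum_i(1-\beta_i)$ gives the conjunction.

For the second claim, let $a$ be the number of true literals, and let the function be $\mathbf 1[a\in T]$. The first layer makes $2K$ copies of each literal. Put $R=2Ks|\Delta|$, an integer at least $2K$. Using weight $\mathrm{sgn}\,\Delta$ on all copies, the second layer computes
\[
y_\theta=h(k_*+R(a-\theta)),\qquad y'_\theta=h(k_*+1+R(a-\theta)),\qquad0\le\theta\le m.
\]
Both values equal $h(-K)$ if $a<\theta$, and both equal $h_+$ if $a>\theta$. Hence $y_\theta-y'_\theta=\Delta\mathbf 1[a=\theta]$. The third layer applies $(*)$ to $z=\mathrm{sgn}(\Delta)\sum_{\theta\notin T}(y_\theta-y'_\theta)$.
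\end{proof}

In particular, a bit can be copied or negated at a cost of two parameters, and a disjunction takes two layers. To run modules in parallel, we equalize their depths by copying outputs.

We use two standard facts about circuits of unbounded fan-in. Addition of two integers has circuits of constant depth and polynomial size over AND, OR, and NOT. Comparison, iterated addition, iterated multiplication, and division with remainder have such circuits when majority gates are also allowed \cite{csv,hab}.

An \emph{elementary step of length $m$} consists of a bounded number of rounds, each applying these operations or gates in parallel to operands of total length at most $m$, constants included. By Lemma~\ref{lem:gates}, it has a module of depth $O(1)$ and size $\kappa m^{O(1)}$. For the addition of two integers, $\kappa$ is absolute.

The next lemma is a version of the counting circuits of \cite{bbl}.

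\begin{lemma}\label{lem:sum}
For large $n$ and $1\le m\le2n$, the sum of $m$ bits has a module of size $O(m)$ and depth $O(\log\log n)$.
\end{lemma}
\begin{proof}
Pad the input to $2^J<2m$ bits. At stage $j$ we hold $2^{J-j}$ partial sums, each of $2^j$ input bits and hence of length $j+1$. Fix an absolute $a\ge1$ such that adding $G$ of these numbers costs at most $\kappa(G(j+1))^a$. Choose $j_*\ge8a$ such that
\[
\kappa\big(2^{j/(4a)}(j+1)\big)^a\le2^{j/2}\qquad\text{for all }j\ge j_*.
\]
If $j<j_*$, pass to stage $j+1$ by adding pairs. This costs at most $C2^{J-j}(j+1)^C$. If $j\ge j_*$, pass to stage $\min\{J,j+\lfloor j/(4a)\rfloor\}$. This costs at most $2^{J-j/2}$. The sum of these costs is $O(2^J)$. There are $j_*+O(\log(J+2))=O(\log\log n)$ rounds, each of bounded depth.
\end{proof}

\subsubsection{Binary matrices and binary vectors}

\begin{lemma}\label{lem:mailman}
Let $n$ be large and $\sqrt n\le N,N'\le2n$. For $A\in\{0,1\}^{N\times N'}$, the map $x\mapsto Ax$ from $\{0,1\}^{N'}$ to $\Z^N$ has a module of size $O(NN'/\log n)$ and depth $O(\log\log n)$.
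\end{lemma}
\begin{proof}
We follow \cite{mailman}. Divide the rows into $\lceil N/k\rceil$ groups of at most $k=\lceil\eta\log n\rceil$ rows, where $\eta>0$ is a small absolute constant. Within one group, partition the columns into at most $2^k$ classes of identical columns. For each class, sum the corresponding coordinates of $x$. By Lemma~\ref{lem:sum}, this costs $O(N')$ in total.

The output of each row is the sum of some of these class sums. Equalizing depths and computing all outputs of the group costs $\kappa(2^k\log n)^{O(1)}$, which is at most $\sqrt n\le N'$ if $\eta$ is small enough. Each of the $O(N/\log n)$ groups thus costs $O(N')$.
\end{proof}

\subsubsection{Binary matrices and long words}

\begin{lemma}\label{lem:identity}
Let $t\ge2$, $m=t^2$, and $k=m^{t-1}$. There is an integer
\[
R\le km\left(1+\frac{12\log t}{t}\right)
\]
and there are identities
\begin{equation}\label{eq:identity}
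Ax=\sum_{r=1}^R\lambda_r(A)\,\mu_r(x,y)\,c_r,\qquad Ay=\sum_{r=1}^R\lambda_r(A)\,\mu_r(x,y)\,c'_r,
\end{equation}
valid for all $A\in\{0,1\}^{k\times m}$ and $x,y\in\Z^m$, with the following properties. Each $\lambda_r$ takes values in $\{0,1\}$. Each $\mu_r$ is a fixed sum of at most $t$ coordinates of $x$ and $y$, with repetitions allowed. The vectors $c_r,c'_r\in\Z^k$ are fixed and have norm at most $t^4$.
\end{lemma}
\begin{proof}
Index the rows of $A$ by $u\in[m]^{t-1}$, and define $a:[m]^t\to\{0,1\}$ by $a(j,u)=A_{u,j}$. Write words as $\omega=(\omega_0,\dots,\omega_{t-1})$. Let $\pi$ be the cyclic shift to the right, so that $\pi^i(j,u)$ has $j$ in position $i$. Put
\[
S(\omega)=x_{\omega_0}+\sum_{i=1}^{t-1}y_{\omega_i},\qquad T(\omega)=\sum_{i=0}^{t-1}y_{\omega_i},\qquad b(\omega)=\sum_{i=0}^{t-1}a(\pi^i\omega).
\]
Let $v^0=x$, and let $v^i=y$ for $1\le i<t$. Separating position $i$ gives
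\[
S(\pi^i(j,u))=v^i_j+S_i(u),
\]
where $S_i(u)$ is a sum of $t-1$ coordinates that does not depend on $j$. Also $T(j,u)=y_j+S_0(u)$. With $a_i(u)=\sum_ja(\pi^i(j,u))$, we obtain
\begin{align*}
E_i(u)&:=\sum_ja(\pi^i(j,u))\,S(\pi^i(j,u))-a_i(u)S_i(u)=\sum_ja(\pi^i(j,u))\,v^i_j,\\
F(u)&:=\sum_jb(j,u)\,T(j,u)-\Big(\sum_ia_i(u)\Big)S_0(u)=\sum_jb(j,u)\,y_j.
\end{align*}
By the definition of $b$,
\begin{equation}\label{eq:recover}
(Ax)_u=E_0(u),\qquad(Ay)_u=F(u)-\sum_{i=1}^{t-1}E_i(u).
\end{equation}

These formulas use four kinds of products:
\[
a(\omega)S(\omega),\qquad b(\omega)T(\omega),\qquad a_i(u)S_i(u),\qquad\Big(\sum_ia_i(u)\Big)S_0(u).
\]
There are $m^t=km$ products of the first kind, and their first factors lie in $\{0,1\}$. Both $b$ and $T$ are invariant under $\pi$, so we need only one product of the second kind for each orbit. A nontrivial rotation fixes at most $m^{t/2}$ words, so by Burnside's lemma there are at most $m^t/t+m^{t/2}$ orbits. The last two kinds contribute $(t+1)m^{t-1}$ products. The number of products not of the first kind is thus at most
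\[
m^t\left(\frac1t+\frac1{t^t}+\frac{t+1}{t^2}\right)\le\frac{3m^t}t.
\]
Their first factors are integers in $[0,t^3]$. Expanding such a factor in binary replaces the product by at most $3\log t+1\le4\log t$ products with first factor in $\{0,1\}$. This gives the bound on $R$. Each original product has a coefficient of absolute value at most $t$ in \eqref{eq:recover}, and the expansion multiplies it by at most $t^3$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $n$ be large and $A\in\{0,1\}^{n\times n}$. On vectors of nonnegative integers of length at most $\lfloor\log^2n\rfloor$, the map $x\mapsto Ax$ has a module of size $O(n^2/\log n)$ and depth $O(\log\log n)$.
\end{lemma}
\begin{proof}
\textbf{Choice of parameters.}
Put $b_0=\lfloor\log^2n\rfloor$ and
\[
t_i=\lceil\log b_i\rceil^2,\qquad b_{i+1}=\lceil b_i/2\rceil+\lceil\log t_i\rceil.
\]
There is an absolute constant $b_*\ge4$ such that $b_{i+1}\le2b_i/3$ whenever $b_i>b_*$. Let $J$ be the first index with $b_J\le b_*$. Then $J=O(\log\log n)$. For $i<J$ we have $b_i\ge(3/2)^{J-i}$, and hence $t_i\ge(J-i)^2/3$. Since $(\log t)/t=O(t^{-3/4})$,
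\begin{equation}\label{eq:product}
\prod_{i<J}\left(1+\frac{12\log t_i}{t_i}\right)\le\exp\Big(C\sum_{j\ge1}j^{-3/2}\Big)=O(1).
\end{equation}
Let $k_i,m_i,R_i$ be given by Lemma~\ref{lem:identity} for $t=t_i$. As $t_i=O((\log\log n)^2)$,
\[
Z:=\prod_{i<J}k_im_i=\prod_{i<J}t_i^{2t_i}\le2^{O((\log\log n)^4)}=n^{o(1)}.
\]
Pad $A$ and $x$ with zeros so that the dimension is a multiple of $Z$ and at most $2n$.

\smallskip\noindent\textbf{The recursion.}
At level $i$, we have a list of products $Bv$, where $B$ is a fixed $0$--$1$ matrix and $v$ has entries in $[0,2^{b_i})$. Level zero consists of $Ax$ alone. For a product at level $i<J$, put $e=\lceil b_i/2\rceil$ and write $v=v'+2^ev''$, where $v'$ and $v''$ have entries in $[0,2^e)$. Divide $B$ into $k_i\times m_i$ blocks $B^{\alpha\beta}$, and divide $v',v''$ into the corresponding pieces $v'_\beta,v''_\beta$. For $r\in[R_i]$, define
\[
B_r=\big(\lambda_r(B^{\alpha\beta})\big)_{\alpha,\beta},\qquad v_r=\big(\mu_r(v'_\beta,v''_\beta)\big)_\beta.
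\]
Summing \eqref{eq:identity} over $\beta$ shows that block $\alpha$ of $Bv$ equals
\begin{equation}\label{eq:combine}
\sum_{r=1}^{R_i}(B_rv_r)_\alpha\,(c_r+2^ec'_r).
\end{equation}
Each $B_r$ is a fixed $0$--$1$ matrix, and the entries of $v_r$ are nonnegative and less than $t_i2^e\le2^{b_{i+1}}$. We put the products $B_rv_r$ on the list at level $i+1$. This multiplies the total number of matrix entries by $R_i/(k_im_i)$.

\smallskip\noindent\textbf{The cost.}
By \eqref{eq:product}, each level contains $O(Z)=n^{o(1)}$ products. Their input and output vectors have $n^{1+o(1)}$ entries in total, each of length $O(\log^2n)$. Computing one entry of some $v_r$, or one entry of \eqref{eq:combine}, is an elementary step of length $n^{o(1)}$. All transitions between levels thus have total size $n^{1+o(1)}$ and depth $O(J)$.

Again by \eqref{eq:product}, the matrices at level $J$ have $O(n^2)$ entries in total. Their dimensions lie between $n/Z\ge\sqrt n$ and $2n$. Split each input vector at this level into at most $b_*$ vectors of binary digits, and apply Lemma~\ref{lem:mailman} to each. This has total size $O(n^2/\log n)$ and depth $O(\log\log n)$. Equalizing depths and recombining the digits costs another $n^{1+o(1)}$.
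\end{proof}

\subsubsection{Integer matrices}
By taking positive and negative parts, we reduce Theorem~\ref{thm:matvec} to four products in which $A$ and $x$ are nonnegative.

\smallskip\noindent\textbf{Case $P\le\log^2n$.}
Write $A=\sum_{i<P}2^iA_i$ with $0$--$1$ matrices $A_i$. Apply Lemma~\ref{lem:core} to each $A_i$, and add the shifted results.

\smallskip\noindent\textbf{Case $P>\log^2n$.}
The entries of $Ax$ lie in $[0,2^{3P})$. Let $q_1<\dots<q_J$ be the shortest initial sequence of primes whose product $\Pi$ is at least $2^{3P}$. Then $J\le3P$, so $q_J=O(P\log P)\le n$ by Chebyshev's bound. Therefore
\[
\sum_i\lceil\log q_i\rceil\le2\log\Pi\le2(3P+\log n)\le8P.
\]
Reduce $x$ modulo each $q_i$, and compute the integer vectors $(A\bmod q_i)(x\bmod q_i)$ as in the first case. This uses Lemma~\ref{lem:core} at most $8P$ times. By the Chinese remainder theorem, $Ax$ is the remainder modulo $\Pi$ of a fixed linear combination of these vectors, with integer coefficients in $[0,\Pi)$.

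\smallskip
In both cases, we use Lemma~\ref{lem:core} in parallel $O(P)$ times. The remaining work consists of $O(n)$ elementary steps of length $(P+\log n)^{O(1)}$, arranged in a bounded number of rounds. For small enough $\gamma_0$, these steps and the equalization of depths have total size at most $n^{3/2}$. This proves the theorem, with a module as the resulting construction. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pfupper}
Universality implies that $\round{\sigma}$ is non-constant. Otherwise every network with one input would be monotone, whereas $|\Qps|\ge3$. We may therefore use Section~\ref{sec:pfmatvec}. We first extend Theorem~\ref{thm:matvec} to arbitrary widths.

\begin{lemma}\label{lem:layers}
Let $\gamma>0$ be a small enough absolute constant. Consider a fully connected architecture with $W$ weights and large average fan-in $n$, and an integer $B\ge1$ with $B+\log W\le n^{2\gamma}$. For any matrices $A_l\in\Z^{N_l\times N_{l-1}}$ with entries of absolute value less than $2^B$, the maps $x\mapsto A_lx$ on integer vectors with $\|x\|<2^B$ have modules of total size $O(WB/\log n)$. Each has depth $O(\log\log n+\log W/\log n)$.
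\end{lemma}
\begin{proof}
Put $\nu=\lceil\sqrt n\rceil$, and divide all matrices into $\nu\times\nu$ tiles, padding with zeros. Since $L\le M=W/n$, the number of tiles is at most
\[
\sum_l\left(\frac{N_l}\nu+1\right)\left(\frac{N_{l-1}}\nu+1\right)\le\frac W{\nu^2}+\frac{2M}\nu+L\le\frac{4W}n.
\]
If $\gamma\le\gamma_0/4$, Theorem~\ref{thm:matvec} applies to each tile at cost $O(nB/\log n)$.

It remains to add the results within each row. There are $O(W/\sqrt n)$ results in total, and all partial sums have length $O(n^{2\gamma})$. Use addition trees of fan-in at most $\lceil n^\gamma\rceil$ and common height $O(\log W/\log n)$. These trees have $O(Wn^{2\gamma-1/2})$ nodes. Each node is an elementary step of length $O(n^{3\gamma})$. For small $\gamma$, their total size is at most $Wn^{-1/4}$.
\end{proof}

\noindent\textbf{Step 1: a computation with $O(P)$-bit words.}
Put $U=W\Lambda/\varepsilon=2^P$, $E=\lceil5P\rceil$, and $\delta=2^{-E}$. We first construct a function $\tilde\tau$ with values in $\delta\Z$ that is within $3\delta$ of $\tau$ on $\delta\Z\cap[-2^E,2^E]$. Take the polynomials given by tameness, and round their coefficients to $\kappa E^3$ binary places. For suitable $\kappa$, this changes their values on $[-2^E,2^E]$ by at most $\delta$. Evaluate all of them by iterated multiplication and addition, select the correct one by comparisons, and truncate the result to $\delta\Z$. This is an elementary step of length $\kappa P^{O(1)}$.

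Write $\rho_l(z)=A_lz+b_l$. Let $\tilde A_l$, $\tilde b_l$, and $\tilde h_0$ be obtained by truncating $A_l$, $b_l$, and $x$ to $\delta\Z$. Define
\[
\tilde z_l=\text{the truncation of }\tilde A_l\tilde h_{l-1}+\tilde b_l\text{ to }\delta\Z,\qquad\tilde h_l=\tilde\tau(\tilde z_l).
\]
We claim that $\|\tilde z_k-z_k\|\le\varepsilon/2$ for all $k$. Suppose that this holds for all indices less than $k$. Then $\|\tilde z_l\|\le\Lambda+1\le2^E$ for $1\le l<k$, and $\|\tilde h_l\|\le\kappa_1\Lambda$ for $0\le l<k$, where $\kappa_1$ depends only on $\tau$. Define the local errors
\[
e_1=\tilde z_1-\rho_1(x),\qquad e_l=\tilde z_l-\rho_l(\tau(\tilde z_{l-1}))\quad(l\ge2).
\]
For $l\le k$, accounting for the weights, the activations, the bias, and the truncation gives
\[
\|e_l\|\le W\delta\kappa_1\Lambda+3W\Lambda\delta+2\delta\le(\kappa_1+5)W\Lambda\delta.
\]
With $G_{k,k}$ the identity, we have the telescoping sum
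\[
\tilde z_k-z_k=\sum_{l=1}^k\big(G_{l,k}(\tilde z_l)-G_{l,k}(\tilde z_l-e_l)\big).
\]
By stability and $L\le W$, its norm is at most $(\kappa_1+5)W^2\Lambda^2\delta\le(\kappa_1+5)U^{-3}$. This is at most $\varepsilon/2$, because $U\ge n$ is large and $U^{-1}\le\varepsilon$. The claim follows. In particular, every stored value is $\delta$ times an integer of length $O(P)$.

Define $f(x)=\round{\tilde z_L}$. Since rounding chooses a nearest point,
\[
|f(x)-g(x)|\le|\round{g(x)}-\tilde z_L|+\varepsilon/2\le|\round{g(x)}-g(x)|+\varepsilon.
\]

\noindent\textbf{Step 2: implementation in binary.}
Lemma~\ref{lem:layers}, with $B=O(P)$, implements all the products $\tilde A_l\tilde h_{l-1}$ within the bounds \eqref{eq:sizedepth}. The other operations act on one neuron of $g$ at a time. They are the conversion of an input numerator to $\delta\Z$, the addition of a bias, truncation, $\tilde\tau$, and the final rounding. Each is an elementary step of length $\kappa P^{O(1)}$, so it has size at most $\sqrt n$ if $\gamma$ is small enough. Together they have size $O(M\sqrt n)=O(W/\sqrt n)$ and add $O(L)$ to the depth. We thus have a module computing $f$ in binary.

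\medskip\noindent\textbf{Step 3: inputs and output.}
Consider one of the $p+1$ bits representing an input coordinate. By universality, some fixed network on $\Qps$ outputs $k_*/s$ if this bit is one, and $(k_*+1)/s$ otherwise. Applying $\round{\sigma}$ to its output gives the code of the bit. Also by universality, some fixed network on $\Qps^{p+1}$ maps the representation of each element of $\Qps$ to that element.

Attach these networks to the two ends of the module. This adds at most $\kappa d\le\kappa W/n$ parameters and $\kappa$ layers, both within \eqref{eq:sizedepth} for large $n$. All other weights are binary, and the attached networks can be chosen with binary weights if $(\sigma,\Qps)$ is universal with binary weights. \qed

\subsection{Proof of Theorem~\ref{thm:formats}}\label{sec:pfformats}
\textbf{Part (1).}
Consider a neuron of $g$ with inputs $k_j/S$, weights $w_j/S$, and bias $b/S$. The numerator of its rounded pre-activation is obtained by rounding
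\[
b+\frac1S\sum_jw_jk_j
\]
to an integer, with ties away from zero, and clipping the result to $[-2^P+1,2^P-1]$. By saturation, we may assume $|b|\le(W+1)2^{2P}$. Lemma~\ref{lem:layers}, with $B=P$, computes all the sums $\sum_jw_jk_j$ within the bounds \eqref{eq:sizedepth}.

Adding the bias, rounding, and clipping form an elementary step of length $O(P+\log W)$, as does ReLU. These steps have size at most $\sqrt n$ for small $\gamma$. If $P\le\frac12\log n$, any function on $\Q_{P,S}$ can be computed from its table with one conjunction per argument and one disjunction per output bit. This takes bounded depth and size $O(P2^P)=O(\sqrt n\log n)$. In either case, the operations on single neurons have total size $O(M\sqrt n\log n)=O(W/\log n)$.

\smallskip\noindent\textbf{Part (2).}
Use Step~1 of Section~\ref{sec:pflower} with $L_1=L-1$, $Q=\max\Q_{P,S}$, and matrix entries in $\Q_{P,S}\cap[0,Q]$. Let the last layer output $y_1$. All weights lie in $\Q_{P,S}$ and all biases in $S^{-1}\Z$. On the inputs $\xi$, rounding can only clip a negative pre-activation in \eqref{eq:selector}, so the output is still $A^l_{ij}$. We obtain $2^{Pm^2(L-1)}$ different functions.

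Suppose that size $I$ suffices to compute all of them in binary. The input dimension is $N(P+1)\le2N^2$. If $I\le N^4$, Lemma~\ref{lem:count} gives $Pm^2(L-1)\le CI\log N$, which is the required bound. Otherwise $I>N^4\ge WP$. \qed

\subsection{Proof of Corollary~\ref{cor:fixed}}
The parameters of $g$ enter our construction in only two places: the digits of its biases, and the $0$--$1$ matrices passed to Lemma~\ref{lem:mailman}. Supply all these bits by constant neurons, whose biases are $k_*/s$ or $(k_*+1)/s$. In place of Lemma~\ref{lem:mailman}, compute every conjunction $A_{ij}\wedge x_j$ and sum each row by Lemma~\ref{lem:sum}. This takes size $O(NN')$ and depth $O(\log\log n)$, and the connections and weights do not depend on $A$. The total size bound grows by a factor $O(\log n)$, to $O(WP)$.

Conversely, $I$ two-valued biases give at most $2^I$ functions. The family in Section~\ref{sec:pfformats} therefore requires $I\ge Pm^2(L-1)\ge cWP$. \qed

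\subsection{Proof of Corollary~\ref{cor:univ}}
Put $n=\lceil q^{d/2}\rceil$. List the numerators of the target function in lexicographic order of the arguments, and arrange them as an $n\times n$ matrix $A$, padded with zeros. Convert the input and output as in Step~3 of Section~\ref{sec:pfupper}. An elementary step of length $(pd)^{O(1)}$ computes the position $(i,j)$ of the input, and $2n$ conjunctions compute the standard basis vectors $e_i$ and $e_j$. Compute $Ae_j$ by Theorem~\ref{thm:matvec} with $P=p$, and use a copy of $e_i$ to select its $i$-th entry. Since $\log q\ge p$, the size is $O(n^2p/\log n)+n^{1+o(1)}=O(q^d/d)$.

Conversely, if some size $I\le q^d$ suffices for all $q^{q^d}$ functions, Lemma~\ref{lem:count} gives $q^d\log q\le CId\log q$. Hence $I\ge cq^d/d$. \qed

\section{Conclusion}\label{sec:concl}
We determined, up to absolute constants, how many parameters a quantized network needs to reproduce a wide fully connected network. The answer is asymptotically the same for every universal activation function and fixed-point format. The overhead is constant for polynomially stable networks, and proportional to the depth for the hardest ReLU networks with polynomially bounded parameters. In both cases, the necessary size is set by the information in the weights, and rounding the activations costs only a constant factor more. Whether this remains true when the given network is sparse is an open question.

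\end{document}
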